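# Best Linear Predictor with Missing Response: A Sharp Threshold for Root-n Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many observations are needed for $\sqrt n$ inference on linear functionals of a misspecified Best Linear Predictor with $k$ regressors. There are $N$ observations, and the response is missing at random with a propensity score of order $n/N$. The regressors have norm at most $\xi$, and their second moment matrix has eigenvalues between one and a constant. The regression function, approximation error and conditional variance are bounded. As $k,n\to\infty$, the threshold is $N=\xi^2\log(k\wedge\sqrt n)$, with constant exactly one. A fixed factor above it, we construct an asymptotically linear estimator, provided the first-stage bias is negligible. It is asymptotically normal under Lindeberg and nondegeneracy conditions, even if $k>n$ and the sample Gram matrix is singular. A fixed factor below it, and with $k/\xi^2$ bounded away from one, no estimator is uniformly $\sqrt n$ consistent, even if both nuisance functions are known.

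*Key words and phrases.* Best linear predictor, missing at random, many regressors, minimax lower bound, Kaczmarz method.

## 1. Introduction

Large sample results for a Best Linear Predictor (BLP) of growing dimension restrict the size $\xi=\sup_x\|p(x)\|$ of the regressors. The usual restriction makes the sample Gram matrix converge to its expectation. Chernozhukov and Semenova [1] consider missing responses and a vanishing propensity score, motivated by models with many teacher or hospital effects. They impose $\xi^2\log N/n\to0$, where $N$ is the total sample size and $n$ the complete one. We ask which growth condition the problem itself requires when any estimator may be used.

This paper answers the question up to a factor $1+o(1)$. Suppose the second moment matrix of the regressors has eigenvalues between one and a constant. Suppose also that the regression function, approximation error and conditional variance are bounded, and that the first-stage bias is negligible. Then the boundary for $\sqrt n$ inference is
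$$N=\xi^2\log(k\wedge\sqrt n).\tag{1.1}$$
Compared with [1], the total sample size replaces the complete one, and $n$ enters only through a logarithm. When $\xi^2\asymp k$, the number of regressors can be of order $N/\log n$. The approximation error need not vanish, and no sparsity or kurtosis condition is used. When $k$ exceeds $\sqrt n$ by a power of $n$, inference becomes possible before the sample Gram matrix is guaranteed to be invertible.

The closest earlier results concern complete data. For least squares, [3] requires $\xi^2\log k\,(1+k\|r\|_\infty^2)/N\to0$, where $r$ is the approximation error. Under persistent misspecification, least squares can have bias of order $k/N$. Bias correction extends normality to $k=o(N^{2/3})$ up to logarithms [4], and online stochastic gradient descent extends it to $N\gtrsim k^{1+\delta}$ [5]. The best range we know of is $k\log^2N=o(N)$, obtained by Chang and Kuchibhotla [6] under fourth moment conditions. Their assumptions and ours are not nested: they allow unbounded regressors, while we allow dummies and splines, whose kurtosis diverges. Higher-order influence functions remove a similar bias in [7]. Vanishing propensity scores are studied in [8], and the use of unlabeled data for regression coefficients in [9]. These papers do not identify a necessary and sufficient growth condition for the misspecified BLP.

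Our estimator applies Kaczmarz steps [10], that is, constant-step stochastic gradient steps, to the doubly robust response of [11, 1]. It then uses iterate averaging [12, 13] and cross-fitting [14]. Put $\Lambda=N/\xi^2$. The standard analysis of one pass leaves an error $e^{-\Lambda/2}$, and we show that no estimator improves this exponent in root mean square. The new step is the analysis of a second pass through the same observations in the same order. It lowers the mean absolute error from $e^{-\Lambda/2}$ to about $e^{-\Lambda}$, despite the reuse of data under misspecification. A coupon collector argument shows that this exponent is also optimal.

The threshold is a worst case over the model. Particular designs can be easier, and we do not treat the case in which the ratio of the two sides of (1.1) tends to one.

Section 2 gives the model and the estimators. Section 3 states the rates and the normal limit. Section 4 states the lower bounds and examines the role of the eigenvalue assumption. Sections 5–8 contain the proofs.

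## 2. Set-Up

### 2.1. Model for BLP with Missing Response

We observe i.i.d. triples $(x_i,\Delta_i,\Delta_iy_i)$, $i\le N$, where $\Delta_i\in\{0,1\}$ indicates that $y_i$ is recorded. Write
$$s(x)=\mathrm P(\Delta=1\mid x),\qquad g(x)=\mathbb E[y\mid x],\qquad \epsilon=y-g(x).$$
For a dictionary $p(x)\in\mathbb R^k$ with $k\ge2$, let $p_i=p(x_i)$ and
$$Q=\mathbb E\,pp',\qquad \beta=Q^{-1}\mathbb E\,py,\qquad r(x)=g(x)-p(x)'\beta .$$
The target is $\alpha'\beta$ for a given unit vector $\alpha$. A deterministic number $\pi\in(0,1]$ gives the scale of the propensity score, and $n:=N\pi$. The constant $K>1$ below is fixed. The law, the dictionary, $\alpha$, $\xi$ and $\pi$ may change with $N$.

**Assumption 2.1** (Missingness and overlap). *$\Delta$ and $y$ are independent given $x$, and $\pi/K\le s(x)\le K\pi$.*

**Assumption 2.2** (Regressors). *$I\preceq Q\preceq KI$, and $\|p(x)\|\le\xi$ almost surely for a known $\xi$.*

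**Assumption 2.3** (Response). *Almost surely, $|g(x)|\le K$, $|r(x)|\le K$ and $\mathbb E[\epsilon^2\mid x]\le K$.*

The support of $x$ is not assumed to be known. Taking the trace of $Q$ shows that $k\le\xi^2$. The central quantity is
$$\Lambda:=N/\xi^2 .$$
If the lower eigenvalue bound is $\underline\lambda$ instead of one, rescaling gives $\Lambda=N\underline\lambda/\xi^2$. For teacher dummies, $\Lambda$ is the smallest expected class size, counting pupils with and without a recorded response.

### 2.2. Estimators

Let $\widehat s$ and $\widehat g$ be first-stage estimates from an independent training sample. We condition on that sample and treat them as fixed.

**Assumption 2.4** (Bounded first stage). *$|\widehat g(x)|\le K$ and $\widehat s(x)\ge\pi/K$.*

Define the doubly robust response and the first-stage bias by
$$\tilde y_i=\widehat g(x_i)+\frac{\Delta_i}{\widehat s(x_i)}\{y_i-\widehat g(x_i)\},\qquad m=\mathbb E\big[p\,(s/\widehat s-1)(g-\widehat g)\big].$$
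A *step* at observation $i$ is the map
$$\theta\mapsto\theta+\xi^{-2}p_i(\tilde y_i-p_i'\theta).$$
A *pass* through a set of observations makes one step at each of them, in a fixed order.

Split the sample into $B\ge4$ folds of equal size, indexed modulo $B$. The number $B$ is fixed. We assume that it divides $N$, discarding fewer than $B$ observations if necessary. Let $\mathbb E_b$ denote the average over fold $b$, let $\mathbb E_N$ denote the full sample average, and put $\widehat Q_b=\mathbb E_b\,pp'$.

**Definition 2.1** (Sweep estimator). *Fix a fold $b$, and call the observations outside folds $b,b+1,b+2$ the main sample. Starting at zero, make $L$ passes through the main sample, all in the same order. Continue with one pass through fold $b+2$. The estimator $\bar\beta_b$ is the average of the iterates of this last pass.*

**Definition 2.2** (Corrected sweep estimator). *Take $L=2$ if $k>\sqrt n$, and $L=\lceil\log_2n\rceil$ otherwise. With $\eta=\Lambda^{-1/4}$, set*
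$$\widehat\beta_b=\bar\beta_b+(\widehat Q_{b+1}+\eta I)^{-1}\,\mathbb E_b\big[p(\tilde y-p'\bar\beta_b)\big],\qquad \widehat\beta=\frac1B\sum_{b=1}^B\widehat\beta_b .$$

The passes remove the effect of the starting value, and the averaging brings the variance down to order $1/n$. The final correction recovers the full sample influence function.

## 3. Asymptotic Theory for the Sweep Estimator

We begin with a finite sample bound. Write $\Lambda_1=(1-3/B)\Lambda$.

**Theorem 3.1** (Rates). *Let Assumptions 2.1–2.4 hold and $\Lambda\ge1$. There is a constant $C=C(K,B)$ such that, for every unit vector $\alpha$,*
$$\big(\mathbb E|\alpha'(\bar\beta_b-\beta)|^2\big)^{1/2}\le C\big(n^{-1/2}+\|m\|+e^{-\Lambda_1/2}\big)\quad\text{if }L=1,$$
$$\mathbb E|\alpha'(\bar\beta_b-\beta)|\le C\big(n^{-1/2}+\|m\|+e^{-\Lambda_1}\big)\quad\text{if }L=2.$$

Two further conditions are used for inference.

**Assumption 3.1** (Growth). *$k,n\to\infty$, and $\Lambda\ge(1+\delta)\log(k\wedge\sqrt n)$ for a fixed $\delta>0$. The number of folds satisfies $(1-3/B)(1+\delta)>1$.*

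**Assumption 3.2** (Small first-stage bias). *$\sqrt n\,\|m\|\to0$.*

Assumption 3.2 is a small bias condition of the type used in [2]. It holds with $m=0$ if either nuisance function is known. In general,
$$\|m\|\le\min\big\{\sqrt K\,\|s/\widehat s-1\|_{L^4}\|g-\widehat g\|_{L^4},\ \ \xi\,\|s/\widehat s-1\|_{L^2}\|g-\widehat g\|_{L^2}\big\}.$$
Thus $L^4$ rates of $o(n^{-1/4})$ suffice. We do not claim this for mean square rates of that order.

Put $h(x)=\alpha'Q^{-1}p(x)$ and $u_i=\tilde y_i-p_i'\beta$.

**Theorem 3.2** (Asymptotic linearity). *Under Assumptions 2.1–2.4, 3.1 and 3.2,*
$$\sqrt n\,\alpha'(\widehat\beta-\beta)=\sqrt n\,\mathbb E_N[h(x_i)u_i]+o_P(1),$$
*and the leading term is $O_P(1)$.*

The theorem applies to arbitrary sequences of laws and unit vectors, so its conclusion is uniform over the model.

Let $\sigma^2=\pi\,\mathbb E[h^2u^2]$. For $i$ in fold $b$, put $\widehat h_i=\alpha'(\widehat Q_{b+1}+\eta I)^{-1}p_i$. Let $\widehat u_i$ be $\tilde y_i$ minus the truncation of $p_i'\bar\beta_b$ to $[-2K,2K]$. Define $\widehat\sigma^2=\pi\,\mathbb E_N[\widehat h_i^2\widehat u_i^2]$.

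**Theorem 3.3** (Asymptotic normality). *In addition to the assumptions of Theorem 3.2, suppose that:*

- *$\sigma$ is bounded away from zero;*
- *$\mathbb E[h^21\{|h|>c\sqrt n\}]\to0$ for every $c>0$;*
- *$\mathbb E[\epsilon^21\{|\epsilon|>M\}\mid x]\to0$ as $M\to\infty$, uniformly in $x$ and $N$.*

*Then $\widehat\sigma/\sigma\to_P1$ and*
$$\sqrt n\,\alpha'(\widehat\beta-\beta)/\widehat\sigma\to_d\mathcal N(0,1).$$
*If also $\mathbb E[h^2\{(\widehat g-g)^2+(s/\widehat s-1)^2\}]\to0$, then*
$$\sigma^2=\pi\,\mathbb E\big[h^2(r+\Delta\epsilon/s)^2\big]+o(1).$$

The last expression is the normalized variance of the efficient influence function, which is the variance sought in [1]. The condition on $h$ is automatic when $\xi^2=o(n)$, and hence whenever $\pi$ is bounded away from zero. For larger $\xi$ it excludes functionals that depend on only a few complete observations.

## 4. Lower Bounds in Models with Individual Effects

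### 4.1. Necessity of the Growth Condition

Take $p(x)=x$, and let $\mathcal P$ be the set of laws satisfying Assumptions 2.1–2.3 with $s\equiv\pi$. The laws used in the proof consist of $k-1$ individual effects and one common regressor.

**Theorem 4.1** (Lower bound). *Fix $\delta>0$ and $c_0\in(0,1)$. There are $c>0$ and $k_0$, depending only on $(\delta,c_0,K)$, with the following property. If $k_0\le k\le c_0\xi^2$ and $M\in\{1,\dots,k-1\}$, then for some unit vector $\alpha$,*
$$\inf_{\widehat\theta}\ \sup_{P\in\mathcal P}\ P\big(|\widehat\theta-\alpha'\beta|\ge c/M\big)\ \ge\ \tfrac14\min\{1,\,Me^{-(1+\delta)\Lambda}\}.$$
*The bound holds on a subfamily in which $r=0$ and $y=g(x)$ for a known function $g$.*

Some separation of $k$ from $\xi^2$ is needed, because $k=\xi^2$ forces $Q=I$.

**Corollary 4.1** (Sharp threshold and minimax rates). *Let $k,n\to\infty$ with $k\le c_0\xi^2$ for a fixed $c_0<1$.*

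*(i) If $\liminf\Lambda/\log(k\wedge\sqrt n)>1$, then $\alpha'\beta$ can be estimated with error $O_P(n^{-1/2})$, uniformly over $\mathcal P$ and unit vectors $\alpha$. If the $\limsup$ of this ratio is less than one, no estimator has this property.*

*(ii) Let $\Lambda\ge1$, $\delta\in(0,1)$ and $\nu\in\{1,2\}$. For large $k$ and $n$, with constants depending only on $(\delta,c_0,K)$,*
$$c\big(n^{-1/2}+e^{-(1+\delta)\Lambda/\nu}\big)\le\inf_{\check\beta}\sup_{P\in\mathcal P,\ \|\alpha\|=1}\big(\mathbb E|\alpha'(\check\beta-\beta)|^\nu\big)^{1/\nu}\le C\big(n^{-1/2}+e^{-(1-\delta)\Lambda/\nu}\big).$$

For $k\ge\sqrt n$, inference therefore becomes possible at $\Lambda\approx\frac12\log n$. Mean squared error of order $1/n$ requires $\Lambda\approx\log n$. A bound on the estimator's second moment could not have located the first threshold.

### 4.2. The Role of the Eigenvalue Bound

Since the BLP function is invariant to linear changes of the dictionary, Assumption 2.2 may look like a normalization. In fact it carries information, and this information is what permits $\Lambda<\log k$.

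**Theorem 4.2** (Leverage bound only). *Replace Assumption 2.2 by the condition that $Q$ is invertible and $p(x)'Q^{-1}p(x)\le\xi^2$ almost surely. Normalize $\alpha'Q^{-1}\alpha=1$, and let $k,n\to\infty$.*

*(i) Suppose that Assumptions 2.1, 2.3 and 2.4 hold, $\sqrt n\|Q^{-1/2}m\|\to0$ and $\Lambda/\log k\to\infty$. Then some estimator has the expansion in Theorem 3.2.*

*(ii) Suppose that $\limsup\Lambda/\log k<1$ and $k\le c_0\xi^2$ with $c_0<1$. Then no estimator is uniformly consistent, even if $g$ and $s$ are known.*

Here we determine the order of the threshold but not its constant.

### 4.3. Bias of Least Squares

The locally robust estimator of [1] is least squares on the doubly robust response, $\widehat\beta_{LR}=(\mathbb E_Npp')^{-1}\mathbb E_Np\tilde y$. It does not attain (1.1). The reason is the bias studied in [4].

**Proposition 4.1.** *Let $k\log k=o(N)$ and $k\sqrt n/N\to\infty$. There are laws satisfying Assumptions 2.1–2.3, with $Q=I$ and $\xi^2=8k/5$, and unit vectors $\alpha$, such that*
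$$\sqrt n\,\alpha'(\widehat\beta_{LR}-\beta)\to_P\infty$$
*when $\widehat s=s$ and $\widehat g=g$. The same holds for the average of two half-sample estimators.*

Taking $\pi$ constant and $k\asymp n^{3/4}$ shows that Theorems 3.4 and 3.5 of [1] need an additional condition. The term $T_3$ in their proof contains $r(x_i)$ and is not conditionally centered. The published version [2] includes a remainder that depends on the approximation error.

## 5. Appendix

### 5.1. Notation

In Sections 5–7, $C$ depends only on $K$ and $B$, and $\|Z\|_t=(\mathbb E|Z|^t)^{1/t}$. Let
$$\bar u(x)=\mathbb E[u\mid x]=r+(s/\widehat s-1)(g-\widehat g).$$
Assumptions 2.1–2.4 give
$$|\bar u|\le C,\qquad \mathbb E[u^2\mid x]\le C/\pi,\qquad \mathbb E\,pu=m,\qquad \|m\|\le C,\qquad\|\beta\|\le K.\tag{5.1}$$
Put
$$\kappa=\xi^{-2},\qquad\rho=1-\kappa\ge\tfrac12,\qquad q_i=p_i/\xi,\qquad T_i=I-q_iq_i',\qquad G=\mathbb ET_i .$$
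Then $\|q_i\|\le1$, $\kappa I\preceq\mathbb Eq_iq_i'\preceq K\kappa I$ and $0\preceq G\preceq\rho I$. Also put
$$\tau=\sqrt{\kappa/\pi}+\|m\|=\sqrt{\Lambda/n}+\|m\| .$$

Label the main sample $1,\dots,J$, so that $\kappa J=\Lambda_1$. Let $\mathcal F_j$ be generated by observations $j+1,\dots,J$. Martingales below run in the direction of decreasing index. Define the $\mathcal F_j$-measurable quantities
$$A_j=T_J\cdots T_{j+1},\qquad z_j=\xi^{-1}\sum_{i>j}A_iq_iu_i,$$
with $A_J=I$ and $z_J=0$.

A step maps an estimation error $v$ to $T_iv+\xi^{-1}q_iu_i$. Hence the error after $L$ passes is
$$\mathcal R_L=-A_0^L\beta+\sum_{l=0}^{L-1}A_0^lz_0.\tag{5.2}$$

### 5.2. Tools

For every vector $v$,
$$\|T_iv\|^2=\|v\|^2-(2-\|q_i\|^2)(q_i'v)^2\le\|v\|^2-(q_i'v)^2.\tag{5.3}$$
If $A$ is a product of $j$ distinct matrices $T_i$ and $v$ is fixed, successive conditioning gives
$$\|A\|\le1,\qquad\mathbb E\|Av\|^2\le\rho^j\|v\|^2.\tag{5.4}$$
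We also use $\sum_{l\ge0}\rho^{l/2}\le2/\kappa$ and two published inequalities.

*Burkholder's inequality* [15]. For martingale differences $d_i$ and $t\ge2$,
$$\Big\|\sum d_i\Big\|_t\le(t-1)\Big\|\Big(\sum d_i^2\Big)^{1/2}\Big\|_t .$$

*Matrix Chernoff inequality* [16]. Suppose $p'Q^{-1}p\le\xi^2$, and let $\widehat Q_0$ be the Gram matrix of $N_0$ observations. Then $Q/2\preceq\widehat Q_0\preceq2Q$ with probability at least $1-2k\exp\{-N_0/(8\xi^2)\}$.

**Lemma 5.1** (Noise of one pass). *Let $a$ be fixed with $\|a\|\le1$. Then $\|a'z_j\|_2\le C\tau$. Moreover, if $W\in[0,1]$ is a function of $x_{j+1},\dots,x_J$ and $t\ge2$, then*
$$\mathbb E[W(a'z_j)^2]\le C(1+\Lambda_1)^2\big\{\tau^2\,\mathbb EW+t^2\kappa\,(\mathbb EW)^{1-1/t}\big\}.\tag{5.5}$$

*Proof.* Put $a_i=A_i'a$. Since $a_{i-1}=T_ia_i$, inequality (5.3) telescopes to
$$\sum_i(q_i'a_i)^2\le1.\tag{5.6}$$
Write $a'z_j=Z_1+Z_2+Z_3$, where all sums run over $i>j$ and
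$$Z_1=\xi^{-1}\sum(q_i'a_i)\{u_i-\bar u(x_i)\},\qquad Z_2=\kappa\sum a_i'm,$$
$$Z_3=\sum\big\{\xi^{-1}(q_i'a_i)\bar u(x_i)-\kappa a_i'm\big\}.$$

Given all the covariates, $Z_1$ has independent centered summands. By (5.1) and (5.6), its conditional second moment is at most $C\kappa/\pi$.

By (5.4), $\|Z_2\|_2\le2\|m\|$. Also, $|Z_2|\le\Lambda_1\|m\|$ surely.

The summands of $Z_3$ are martingale differences, so (5.6) gives $\mathbb EZ_3^2\le C\kappa$. This proves the first claim.

The square function of $Z_3$ is surely at most
$$C\sqrt\kappa+\kappa\sqrt J\,\|m\|\le C\sqrt\kappa\,(1+\sqrt{\Lambda_1}).$$
Burkholder's inequality gives $\|Z_3\|_{2t}\le Ct\sqrt\kappa(1+\sqrt{\Lambda_1})$. Since $W\le1$, Hölder's inequality gives
$$\mathbb E[WZ_3^2]\le(\mathbb EW)^{1-1/t}\|Z_3\|_{2t}^2 .$$
Together with the conditional bound on $Z_1$ and the sure bound on $Z_2$, this proves (5.5). ∎

## 6. Proof of Theorem 3.1

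The main difficulty is the term $A_0z_0$ in (5.2). Its two factors depend on the same observations, and it need not have mean zero.

**Lemma 6.1** (Second pass). *For every unit vector $\alpha$,*
$$\mathbb E|\alpha'A_0z_0|\le C\{\tau+(1+\Lambda_1)e^{-\Lambda_1}\}.$$

*Proof.* Put $w_j=A_j'\alpha$ and $Y_j=w_j'G^jz_j$. Then $Y_J=0$ and $Y_0=\alpha'A_0z_0$. We have $w_{j-1}=T_jw_j$ and $z_{j-1}=z_j+\xi^{-1}A_jq_ju_j$. Therefore $Y_{j-1}-Y_j=D_j+S_j$, where
$$D_j=w_j'(T_j-G)G^{j-1}z_j,$$
$$S_j=\xi^{-1}u_j\big\{w_j'G^{j-1}A_jq_j-(w_j'q_j)(q_j'G^{j-1}A_jq_j)\big\}.$$
Observation $j$ is independent of $\mathcal F_j$, so (5.4) gives
$$\mathbb E\|w_j\|^2\le\rho^{J-j},\qquad\mathbb E(w_j'q_j)^2\le K\kappa\rho^{J-j},\qquad\mathbb E\|A_jq_j\|^2\le\rho^{J-j}.\tag{6.1}$$

*Step 1. Conditional mean of $S_j$.* By (5.1),
$$\mathbb E[S_j\mid\mathcal F_j]=\kappa\,w_j'G^{j-1}A_jm-\xi^{-1}\mathbb E\big[\bar u(x_j)(w_j'q_j)(q_j'G^{j-1}A_jq_j)\mid\mathcal F_j\big].$$
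Each term contains $A_j$ twice, once through $w_j$. By Cauchy–Schwarz, (5.4) and (6.1),
$$\mathbb E\big|\mathbb E[S_j\mid\mathcal F_j]\big|\le\rho^{j-1}\Big\{\kappa\,\mathbb E\big[\|w_j\|\|A_jm\|\big]+C\xi^{-1}\mathbb E\big[|w_j'q_j|\,\|A_jq_j\|\big]\Big\}\le C\kappa\rho^{J-1}.$$
The sum over $j$ is at most $C\Lambda_1e^{-\Lambda_1}$.

*Step 2. Fluctuation of $S_j$.* Use $\|A_j\|\le1$, $\mathbb Eq_jq_j'\preceq K\kappa I$ and (5.1). They give
$$\mathbb ES_j^2\le C\,\frac{\kappa}{\pi}\,\kappa\rho^{2(j-1)}.$$
By orthogonality, $\sum_j\{S_j-\mathbb E[S_j\mid\mathcal F_j]\}$ has second moment at most $C\kappa/\pi\le C\tau^2$.

*Step 3. The terms $D_j$.* These are martingale differences, and
$$\mathbb ED_j^2\le\mathbb E\big[(w_j'q_j)^2(q_j'G^{j-1}z_j)^2\big].$$
Condition on $q_j$ and apply (5.5) with
$$W=(w_j'q_j)^2,\qquad a=\rho^{-(j-1)}G^{j-1}q_j,\qquad t=2\log(e\xi).$$
Then average over $q_j$, using Jensen's inequality and (6.1). Since $\kappa^{-1/t}\le e$ and $1-1/t\ge1/2$, we obtain
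$$\mathbb ED_j^2\le C(1+\Lambda_1)^2(\tau^2+t^2\kappa)\,\kappa\,\rho^{2(j-1)+(J-j)/2}.$$
Summing over $j$ gives
$$\Big\|\sum_jD_j\Big\|_2\le C(1+\Lambda_1)e^{-\Lambda_1/4}\big\{\tau+\xi^{-1}\log(e\xi)\big\}.$$
If $\sqrt\xi\le e^{\Lambda_1}$, then $\log(e\xi)\le1+2\Lambda_1$. The right side is then at most $C\tau$, because $\xi^{-1}\le\tau$. Otherwise $\xi^{-1}\log(e\xi)\le C\xi^{-1/2}\le Ce^{-\Lambda_1}$. In both cases the right side is at most $C(\tau+e^{-\Lambda_1})$.

The three steps together prove the lemma. ∎

**Lemma 6.2** (Error after the passes). *For every unit vector $a$,*
$$\|a'\mathcal R_1\|_2\le C(\tau+e^{-\Lambda_1/2}),\qquad \mathbb E|a'\mathcal R_2|\le C\{\tau+(1+\Lambda_1)e^{-\Lambda_1}\}.$$
*The event $\mathcal E=\{\|A_0\|\le1/2\}$ has probability at least $1-4ke^{-\Lambda_1}$. For $L\ge1\vee\log_2n$,*
$$\mathbb E\big[|a'\mathcal R_L|1_{\mathcal E}\big]\le C\big\{n^{-1}+\tau\big(1+\sqrt{ke^{-\Lambda_1}}\big)\big\}.$$

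*Proof.* The first bound follows from (5.2), (5.4) and Lemma 5.1. For the second, use Lemmas 5.1 and 6.1 together with
$$\mathbb E|a'A_0^2\beta|\le\mathbb E\big[\|A_0'a\|\,\|A_0\beta\|\big]\le K\rho^J .$$

Summing (5.4) over an orthonormal basis gives $\mathbb E\|A_0\|^2\le ke^{-\Lambda_1}$. Markov's inequality then bounds $\mathrm P(\mathcal E^c)$. On $\mathcal E$, equation (5.2) gives
$$|a'\mathcal R_L|\le K/n+|a'z_0|+2\|A_0'a\|\,\|z_0\| .$$
By Lemma 5.1, $\mathbb E\|z_0\|^2\le Ck\tau^2$. Cauchy–Schwarz completes the proof. ∎

**Lemma 6.3** (Averaging). *For every unit vector $a$,*
$$a'(\bar\beta_b-\beta)=v_0'\mathcal R_L+Z,$$
*where $(v_0,Z)$ depends only on fold $b+2$, and*
$$(\mathbb E\|v_0\|^2)^{1/2}\le2B/\Lambda,\qquad\|Z\|_2\le C(n^{-1/2}+\|m\|).$$

*Proof.* In this proof only, label fold $b+2$ as $1,\dots,J'$, where $J'=N/B$. Expanding the iterates gives the representation with
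$$v_i=\frac1{J'}\sum_{j=i\vee1}^{J'}T_{i+1}\cdots T_ja,\qquad Z=\xi^{-1}\sum_{i=1}^{J'}v_i'q_iu_i .$$
Empty products equal $I$. By (5.4),
$$(\mathbb E\|v_i\|^2)^{1/2}\le\frac2{\kappa J'}=\frac{2B}\Lambda .$$

The vector $v_i$ depends only on observations after $i$. The conditional means of the summands of $Z$ therefore add up to $\kappa\sum_iv_i'm$, whose $L^2$ norm is at most $2\|m\|$. The remaining martingale has variance at most
$$J'\cdot\frac{C\kappa^2}{\pi}\cdot\frac4{(\kappa J')^2}\le\frac Cn.\qquad∎$$

*Proof of Theorem 3.1.* The vector $v_0$ is independent of $\mathcal R_L$. Condition on $v_0$ and apply Lemma 6.2. Since $\Lambda\ge1$, we have $\tau/\Lambda\le n^{-1/2}+\|m\|$ and $(1+\Lambda_1)/\Lambda\le2$. Both bounds now follow from Lemma 6.3. ∎

## 7. Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Assumption 3.1 implies $\Lambda\to\infty$. Fix a fold $b$.

*Step 1. The sweep estimator.* There is an event $\mathcal E_b$, determined by the main sample, such that $\mathrm P(\mathcal E_b)\to1$ and, for large $N$,
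$$\mathbb E\big[|a'(\bar\beta_b-\beta)|1_{\mathcal E_b}\big]\le C\|a\|n^{-1/2}\quad\text{for every fixed }a.\tag{7.1}$$
If $k>\sqrt n$, then $e^{-\Lambda_1}\le n^{-1/2}$, and Theorem 3.1 gives (7.1) with $\mathcal E_b$ the whole space. If $k\le\sqrt n$, then $ke^{-\Lambda_1}\le k^{-\delta'}$ for a fixed $\delta'>0$. In that case take $\mathcal E_b=\mathcal E$ and use Lemmas 6.2 and 6.3.

*Step 2. The ridge inverse.* For any fold and any fixed $v$,
$$\mathbb E\|(\widehat Q_b-Q)v\|^2\le\frac BN\,\xi^2\,v'Qv\le\frac{C\|v\|^2}\Lambda.\tag{7.2}$$
Write $\widehat Q=\widehat Q_{b+1}$, $d=Q^{-1}\alpha$, $d_2=Q^{-1}d$ and $\widehat d=(\widehat Q+\eta I)^{-1}\alpha$. Then
$$\widehat d-d=(\widehat Q+\eta I)^{-1}\big\{(Q-\widehat Q)d-\eta\widehat Qd_2-\eta(Q-\widehat Q)d_2\big\}.$$
Consequently,
$$\|\widehat d-d\|\le\eta^{-1}\|(Q-\widehat Q)d\|+\eta+\|(Q-\widehat Q)d_2\| .$$
By (7.2), $\mathbb E\|\widehat d-d\|^2\le C\Lambda^{-1/2}\to0$.

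*Step 3. The expansion.* By Definition 2.2,
$$\alpha'(\widehat\beta_b-\beta)=\mathbb E_b[hu]+(\widehat d-d)'\mathbb E_b[pu]+(\alpha-\widehat Q_b\widehat d)'(\bar\beta_b-\beta).$$
Given $\widehat d$, the second term has second moment at most $C\|\widehat d-d\|^2(n^{-1}+\|m\|^2)$. It is therefore $o_P(n^{-1/2})$.

For the third term, write
$$\alpha-\widehat Q_b\widehat d=Q(d-\widehat d)+(Q-\widehat Q_b)\widehat d .$$
By Step 2, this vector tends to zero in mean square. It depends only on folds $b$ and $b+1$, so it is independent of $(\bar\beta_b,\mathcal E_b)$. By (7.1), the third term is $o_P(n^{-1/2})$.

Averaging over the $B$ folds proves the expansion. The leading term has mean $\sqrt n\,d'm\to0$ and variance at most $\sigma^2\le C\,\mathbb Eh^2\le C$. ∎

*Proof of Theorem 3.3.* Put $X_i=\sqrt n\,h(x_i)u_i/N$. Then $\sum_i\mathbb EX_i\to0$ and $\sum_i\mathbb EX_i^2=\sigma^2$. We have
$$|u|\le C+C\Delta(1+|\epsilon|)/\pi .$$
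Hence, by Assumption 2.1, for each $c>0$ there is $c'>0$ such that
$$\sum_i\mathbb E\big[X_i^21\{|X_i|>c\}\big]\le C\,\mathbb E\big[h^2(1+\epsilon^2)1\{|h|(1+|\epsilon|)>c'\sqrt n\}\big].$$
Split the expectation according to whether $|\epsilon|>M$, and let first $N$ and then $M$ tend to infinity. The right side tends to zero. This is Lindeberg's condition, and it gives
$$\sum_iX_i/\sigma\to_d\mathcal N(0,1),\qquad \pi\,\mathbb E_N[h^2u^2]-\sigma^2\to_P0 .$$

For consistency of $\widehat\sigma$, it remains to show that $\pi\,\mathbb E_b(\widehat h\widehat u-hu)^2\to_P0$ for each $b$. Write
$$\widehat h\widehat u-hu=(\widehat h-h)u+\widehat h(\widehat u-u).$$
For the first term, $\pi\,\mathbb E[(\widehat h_i-h(x_i))^2u_i^2]\le C\,\mathbb E\|\widehat d-d\|^2\to0$. For the second, $|p_i'\beta|\le2K$ implies
$$(\widehat u_i-u_i)^2\le4K|p_i'(\bar\beta_b-\beta)| .$$
Condition on $x_i$ and $\widehat d$, and apply (7.1):
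$$\pi\,\mathbb E\big[\widehat h_i^2(\widehat u_i-u_i)^21_{\mathcal E_b}\big]\le C\pi\xi n^{-1/2}\,\mathbb E\widehat h_i^2\le C\sqrt{\pi/\Lambda}\to0 .$$
Thus $\widehat\sigma/\sigma\to_P1$, and Theorem 3.2 gives the normal limit.

Finally,
$$u-(r+\Delta\epsilon/s)=(\widehat g-g)(1-\Delta/\widehat s)+\Delta\epsilon\,(1/\widehat s-1/s).$$
Given $x$, its second moment is at most $C\pi^{-1}\{(\widehat g-g)^2+(s/\widehat s-1)^2\}$. This proves the last claim. ∎

## 8. Proofs for Section 4

Let $\mathbf e_1,\dots,\mathbf e_k$ be the standard basis. We use one fact about occupancy. Let $U$ count the empty cells among a given set of cells of a multinomial sample. The indicators of emptiness are pairwise negatively correlated, so $\mathbb EU^2\le\mathbb EU+(\mathbb EU)^2$. Hence
$$\mathrm P(U\ge1)\ge\frac{\mathbb EU}{1+\mathbb EU}.\tag{8.1}$$

*Proof of Theorem 4.1.* Choose $\gamma\in(0,1/4)$ so small that $\vartheta=(1-2\gamma)^{-2}$ satisfies
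$$\vartheta<1+\delta,\qquad\vartheta c_0<1,\qquad\vartheta(1+2\gamma)^2\le K .$$
For $\omega\in\{-1,1\}^M$, define the unit vectors
$$v_l=\sqrt{1-\gamma^2/M}\;\mathbf e_l+\gamma M^{-1/2}\omega_l\,\mathbf e_k\quad(l\le M),\qquad v_l=\mathbf e_l\quad(M<l\le k).$$
For each $l<k$, let $x=\xi v_l$ with probability $\vartheta/\xi^2$, and call this group $l$. The remaining probability is $P_0\ge1-\vartheta c_0$. Assign it to $x^0=\sqrt{\vartheta/P_0}\,\mathbf e_k$, whose norm is at most $\xi$ for large $k$. Set $y=g(x)=1\{x=x^0\}$. The function $g$ does not depend on $\omega$.

Let $V$ have columns $v_1,\dots,v_k$. Then $Q=\vartheta VV'$ and $\|V-I\|\le2\gamma$, so $I\preceq Q\preceq KI$. The support consists of $k$ linearly independent points, so $r=0$. Thus each of these laws belongs to $\mathcal P$. Solving $x'\beta=y$ on the support gives
$$\beta_k=\sqrt{P_0/\vartheta},\qquad\beta_l=-\frac{\gamma\omega_l\beta_k}{\sqrt{M-\gamma^2}}\quad(l\le M).$$

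Take $\alpha=M^{-1/2}\sum_{l\le M}\mathbf e_l$. Changing one sign $\omega_l$ changes $\alpha'\beta$ by at least $2c/M$, where $c=\gamma\sqrt{(1-\vartheta c_0)/\vartheta}$.

Give $\omega$ the uniform prior, and let $U$ count the empty groups among $1,\dots,M$. For large $k$,
$$\mathbb EU=M(1-\vartheta/\xi^2)^N\ge Me^{-(1+\delta)\Lambda}.$$
On $\{U\ge1\}$, the sign of the first empty group is uniform given the data and all other signs. On this event, any estimator errs by at least $c/M$ with conditional probability at least $1/2$. Inequality (8.1) completes the proof. ∎

*Proof of Corollary 4.1.* For the upper bounds take $\widehat s=\pi$ and $\widehat g=0$, so that $m=0$. Apply Theorems 3.1 and 3.2 with $B$ large.

For the negative part of (i), take $M=\lceil e^{(1+\delta)\Lambda}\rceil$ in Theorem 4.1, with $\delta$ so small that $M=o(k\wedge\sqrt n)$. The error is then at least $c/M$ with probability at least $1/4$, and $\sqrt n/M\to\infty$.

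For the exponential term in the lower bound of (ii), take $M=1$. For the term $n^{-1/2}$, fix one of the designs above and keep $y=0$ away from $x^0$. At $x^0$, let $y\in\{-1,1\}$ have mean $\pm c_1n^{-1/2}$. Both laws belong to $\mathcal P$, and their values of $\beta_k$ differ by a multiple of $n^{-1/2}$. The Kullback–Leibler divergence between the two samples is at most $Cc_1^2$. For small $c_1$, Le Cam's two-point inequality gives the bound. ∎

*Proof of Theorem 4.2.* (i) Set aside $N_0=o(N)$ observations with $N_0/(\xi^2\log k)\to\infty$. With probability tending to one, their Gram matrix satisfies $Q/2\preceq\widehat Q_0\preceq2Q$. Condition on these observations, on that event, and put $S=\sqrt2\,\widehat Q_0^{-1/2}$.

The dictionary $Sp$ has norm at most $2\xi$, and its second moment matrix lies between $I$ and $4I$. The loading becomes $S\alpha$, whose norm lies in $[1,2]$. The first-stage bias becomes $Sm$, with $\|Sm\|\le2\|Q^{-1/2}m\|$. The quantities $h$, $r$ and $u$ are unchanged.

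Theorem 3.2, with $K\vee4$ in place of $K$, applies to the remaining observations. Since $N_0=o(N)$, replacing their average of $hu$ by the full sample average changes the expansion by $o_P(1)$.

(ii) For $\omega\in\mathbb R^{k-1}$ and $l<k$, let $x=\xi(\mathbf e_l+\omega_l\mathbf e_k)$ with probability $\xi^{-2}$. Put the remaining probability $P_0\ge1-c_0$ at $x^0=\mathbf e_k/\sqrt{P_0}$. Set $p(x)=x$, $s\equiv\pi$ and $y=1\{x=x^0\}$.

The support is a basis, so $r=0$ and the leverage $x'Q^{-1}x$ of each support point is the reciprocal of its probability. The leverage bound therefore holds for every $\omega$ when $k$ is large. Put
$$\alpha=\{2(k-1)\}^{-1/2}\sum_{l<k}\mathbf e_l,\qquad t=(k-1)^{-1/2}\sum_{l<k}\omega_l .$$
Direct calculation gives $\alpha'Q^{-1}\alpha=(1+t^2)/2$ and $\alpha'\beta=-t\sqrt{P_0/2}$.

For $t=\pm1$, use the prior
$$\omega_l=t(k-1)^{-1/2}+R(Z_l-\bar Z),$$
where the $Z_l$ are independent standard normal variables and $\bar Z$ is their mean. Every nonempty proper subvector of $(Z_l-\bar Z)_{l<k}$ has a nonsingular normal law. As $R\to\infty$, the total variation distance between the two laws of any proper subvector of $\omega$ therefore tends to zero.

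The expected number of empty groups is $(k-1)(1-\xi^{-2})^N$, which diverges. By (8.1), with probability tending to one the data reveal only a proper subvector of $\omega$. Letting $R$ grow fast enough, the total variation distance between the two mixture laws of the sample tends to zero. The two target values differ by $\sqrt{2P_0}$, so uniform consistency is impossible. ∎

*Proof of Proposition 4.1.* Let $x=(l,t)$ be uniform on $\{1,\dots,k\}\times\{1,\frac12\}$, and let $p(x)=\xi t\,\mathbf e_l$ with $\xi^2=8k/5$. Put $g=-\frac12$ when $t=1$ and $g=1$ when $t=\frac12$. Let $s\equiv\pi$, and let $\epsilon$ be an independent random sign. Then $Q=I$ and $\beta=0$.

Let $N_l$ be the size of group $l$ and $f_l$ its fraction of observations with $t=1$. For $\alpha=k^{-1/2}(1,\dots,1)'$,
$$\alpha'\widehat\beta_{LR}=\frac{\sqrt{5/8}}k\sum_l\{\phi(f_l)+\zeta_l\},\qquad\phi(f)=\frac{2(1-2f)}{1+3f}.$$
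Given the covariates, $\zeta_l$ is centered and has variance at most $C/(\pi N_l)$.

Since $k\log k=o(N)$, all $N_l$ lie in $[N/(2k),2N/k]$ with probability tending to one. Condition on such group sizes; the summands are then independent. On $[0,1]$, the function $\phi$ is Lipschitz, $\phi(1/2)=0$ and $\phi''\ge15/16$. Therefore
$$\mathbb E\phi(f_l)\ge\frac{15}{128N_l},\qquad\operatorname{Var}\phi(f_l)\le\frac C{N_l}.$$
So $\alpha'\widehat\beta_{LR}$ has conditional mean at least $ck/N$ and conditional variance at most $C/n$. Chebyshev's inequality gives the claim. The same argument applies to each half of the sample. ∎

## References

[1] V. Chernozhukov and V. Semenova. *Best Linear Predictor with Missing Response: Locally Robust Approach.* arXiv:1702.06240, version 1, 2017.

[2] V. Semenova and V. Chernozhukov. *Debiased Machine Learning of Conditional Average Treatment Effects and Other Causal Functions.* Econometrics Journal 24, 2021.

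[3] A. Belloni, V. Chernozhukov, D. Chetverikov and K. Kato. *Some New Asymptotic Theory for Least Squares Series: Pointwise and Uniform Results.* Journal of Econometrics 186, 2015.

[4] W. Chang, A. K. Kuchibhotla and A. Rinaldo. *Inference for Projection Parameters in Linear Regression: Beyond $d=o(n^{1/2})$.* arXiv:2307.00795.

[5] B. Agrawalla, K. Balasubramanian and P. Ghosal. *Statistical Inference for Linear Functionals of Online Least-Squares SGD when $t\gtrsim d^{1+\delta}$.* Preprint, 2025.

[6] W. Chang and A. K. Kuchibhotla. *Sharp Debiasing for Smooth Functional Estimation in Banach Spaces.* arXiv:2604.01470, 2026.

[7] L. Liu, R. Mukherjee, W. K. Newey and J. M. Robins. *Semiparametric Efficient Empirical Higher Order Influence Function Estimators.* arXiv:1705.07577.

[8] Y. Zhang, A. Chakrabortty and J. Bradic. *Double Robust Semi-Supervised Inference for the Mean: Selection Bias under MAR Labeling with Decaying Overlap.* Information and Inference 12, 2023.

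[9] D. Azriel, L. D. Brown, M. Sklar, R. Berk, A. Buja and L. Zhao. *Semi-Supervised Linear Regression.* arXiv:1612.02391.

[10] T. Strohmer and R. Vershynin. *A Randomized Kaczmarz Algorithm with Exponential Convergence.* Journal of Fourier Analysis and Applications 15, 2009.

[11] J. M. Robins, A. Rotnitzky and L. P. Zhao. *Estimation of Regression Coefficients When Some Regressors Are Not Always Observed.* Journal of the American Statistical Association 89, 1994.

[12] B. T. Polyak and A. B. Juditsky. *Acceleration of Stochastic Approximation by Averaging.* SIAM Journal on Control and Optimization 30, 1992.

[13] F. Bach and E. Moulines. *Non-Strongly-Convex Smooth Stochastic Approximation with Convergence Rate $O(1/n)$.* Advances in Neural Information Processing Systems, 2013.

[14] V. Chernozhukov, D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins. *Double/Debiased Machine Learning for Treatment and Structural Parameters.* Econometrics Journal 21, 2018.

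[15] D. L. Burkholder. *Sharp Inequalities for Martingales and Stochastic Integrals.* Astérisque 157–158, 1988.

[16] J. A. Tropp. *User-Friendly Tail Bounds for Sums of Random Matrices.* Foundations of Computational Mathematics 12, 2012.
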